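\documentclass[fleqn,10pt]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sref}[1]{Section~\ref{#1}}
\newcommand{\Eref}[1]{Equation~\ref{#1}}

\title{A Direct Proof of the Existence of Likelihood Maxima in Mixed
  Attachment Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a mixed attachment network, each arriving node chooses its targets
partly by in-degree and partly at random. The likelihood of the mixing
weight is a polynomial. Medina, Finke, and Rocha proved that this
polynomial has a local maximum between a negative and a positive root,
provided that roots of both signs exist and that the positive roots
have even total multiplicity. We obtain the same conclusion from the
extreme value theorem and one evaluation of the likelihood. The proof
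uses no factorization, derivatives, concavity, or case analysis, and it
removes the parity hypothesis. We also give a short proof of their
second theorem, on the convergence of the in-degree distribution.
\end{abstract}

\noindent{\it Keywords\/}: Mixed attachment, Maximum likelihood,
Degree distribution.

\section{Introduction}

Models of growing networks relate the rule by which nodes choose their
neighbors to the structure that eventually appears. Preferential
attachment leads to power law degree
distributions~\cite{Barabasi1999}, whereas uniform attachment leads to
exponential ones. The model in~\cite{Shao2006} interpolates between the
two rules by means of a mixing weight. Given the history of a network,
one would like to recover this weight.

Likelihood is the usual tool for the task. It is used
in~\cite{Wang2012} to compare growth models and in~\cite{Zhang2015} to
weigh mechanisms that act together. Later work treats attachment as a
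discrete choice~\cite{Overgoor2019}, lets the weights change over
time~\cite{Arnold2019}, and allows several ways of creating a directed
edge~\cite{WangZhang2021}.

The work of Medina, Finke, and Rocha~\cite{Medina2018} studies the
likelihood $f_t$ accumulated over the first $t$ steps of a directed
mixed attachment model. Its main result~\cite[Theorem~1]{Medina2018}
assumes that $f_t$ has both negative and positive roots and that the
multiplicities of the positive ones add up to an even number. It
concludes that $f_t$ has a local maximum in an interval $(a,b)$ with
$a<0<b$; in the proof, $a$ and $b$ are the roots nearest to the origin
on either side. That proof factors $f_t$, finds a critical point by
Rolle's theorem, and determines the sign of $f_t'$ near $a$ and $b$.
Simple and repeated roots are handled separately, and the second case
splits again according to the parity of the number of distinct roots.

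The shortest earlier route known to us comes from the theory of finite
mixtures, where it is classical that the log-likelihood is concave in
the mixing weights~\cite{Lindsay1983,Titterington1985}. The same fact
appears in~\cite{Medina2018}, in the analysis of an
expectation-maximization algorithm. On this route, one checks that
every linear factor of $f_t$ is positive on $(a,b)$, that $\log f_t$ is
concave there, and that its derivative changes sign.

Our observation is that the individual factors play no role. Uniform
attachment gives every history positive likelihood, so $f_t(0)>0$, and
a maximum over $[a,b]$ therefore cannot lie at a root. The device
itself is old: it is the opening step of the textbook proof of Rolle's
theorem (see, e.g.,~\cite[Chapter~5]{Rudin1976}). What this paper adds
is that this step alone proves the whole result.

The paper makes three contributions. First, it proves the main theorem
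of~\cite{Medina2018} in this way, without the parity hypothesis
(Theorem~\ref{thm.max}). Second, it shows by example that even parity
is neither necessary nor sufficient for the maximum to lie in $(0,1)$,
a question that is decided by the classical criterion for mixtures
(Proposition~\ref{prop.loc}). Third, it derives the other theorem
of~\cite{Medina2018}, on the in-degree distribution, from a standard
comparison argument (Theorem~\ref{thm.deg} and
Proposition~\ref{prop.rej}). The proof of Theorem~\ref{thm.max} depends
on none of the other results.

\Sref{sec.model} recalls the model. \Sref{sec.like} contains the proof
of the main theorem. \Sref{sec.deg} deals with in-degrees.
\Sref{sec.results} works out the example, and \Sref{sec.concl}
concludes.

\section{The Network Model}
\label{sec.model}

The model and the notation are those of~\cite{Medina2018}. The
parameters are a weight $\alpha\in[0,1]$ and integers $m\geq 1$ and
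$\hat{m}\geq 0$. The network at time $t$ is a directed graph $G_t$ with
$n_t$ nodes and $e_t$ edges. The seed $G_0$ has no self-loops and has
at least $\max\{m,\hat{m}\}$ nodes, all of positive in-degree.

\begin{definition}\label{def.model}
For $t\geq 1$, the network $G_t$ arises from $G_{t-1}$ in three steps.
\begin{enumerate}
\item Growth: one node is added.
\item Attachment: the added node sends edges to $m$ distinct nodes of
  $G_{t-1}$, called its \emph{targets}. In this choice, a node of
  in-degree $k$ has weight
  \begin{equation}
    \pi_t(k\mid\alpha)=\alpha\,\frac{k}{e_{t-1}}
      +(1-\alpha)\,\frac{1}{n_{t-1}}. \label{eq.pi}
  \end{equation}
\item Response: the added node receives edges from $\hat{m}$ distinct
  nodes of $G_{t-1}$, chosen uniformly.
\end{enumerate}
\end{definition}

Thus $n_t=n_0+t$ and $e_t=e_0+(m+\hat{m})t$, and the weights of the
nodes of $G_{t-1}$ add up to $1$. The way in which the targets are kept
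distinct matters only in \Sref{sec.deg} and is specified there. The
statements about the likelihood hold for every observed history.

\section{Maximum Likelihood Analysis}
\label{sec.like}

This section proves that the likelihood has a local maximum. It then
explains the origin of the parity hypothesis and locates the maximum.

\begin{definition}\label{def.like}
Let $A_i$ be the multiset of the in-degrees, in $G_{i-1}$, of the
targets chosen at time $i$. The \emph{$G_t$-likelihood function} is the
polynomial
\begin{equation}
  f_t(x)=\prod_{i=1}^{t}\prod_{k\in A_i}
  \left[x\,\frac{k}{e_{i-1}}+(1-x)\,\frac{1}{n_{i-1}}\right],
  \qquad x\in\real. \label{eq.like}
\end{equation}
Its sets of positive and negative roots are written $\Omega^+(f_t)$ and
$\Omega^-(f_t)$.
\end{definition}

The only outside fact needed is the extreme value theorem: a continuous
real function on a closed bounded interval attains its maximum.

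\begin{theorem}\label{thm.max}
Suppose that $\Omega^-(f_t)$ and $\Omega^+(f_t)$ are non-empty, and
take any $a\in\Omega^-(f_t)$ and $b\in\Omega^+(f_t)$. Then $f_t$ has a
local maximum at a point $\alpha^*\in(a,b)$, and this point maximizes
$f_t$ over $[a,b]$.
\end{theorem}

\begin{proof}
Let $\alpha^*$ maximize the continuous function $f_t$ over $[a,b]$.
Since $a<0<b$,
\[
  f_t(\alpha^*)\;\geq\; f_t(0)\;=\;\prod_{i=1}^{t}n_{i-1}^{-|A_i|}
  \;>\;0\;=\;f_t(a)\;=\;f_t(b).
\]
Hence $\alpha^*$ is an interior point of $[a,b]$, and so it is a local
maximum of $f_t$. \qed
\end{proof}

The choice $a=\max\Omega^-(f_t)$ and $b=\min\Omega^+(f_t)$
gives~\cite[Theorem~1]{Medina2018}, on the same interval as in the
original proof and with one hypothesis fewer. The argument also applies
as written when the number of targets varies from step to step or when
some targets have in-degree $0$, as happens in citation data.

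\medskip
The rest of this section is not needed for Theorem~\ref{thm.max}.
Number the targets chosen up to time $t$ as $1,\ldots,N$. If the $j$-th
one was chosen at time $i$ and had in-degree $k$, let
$r_j=k\,n_{i-1}/e_{i-1}$ be the ratio of its in-degree to the mean
in-degree. \Eref{eq.like} becomes
\begin{equation}
  f_t(x)=f_t(0)\prod_{j=1}^{N}\bigl(1+(r_j-1)x\bigr). \label{eq.ratio}
\end{equation}
A factor with $r_j>1$ has a negative root, and a factor with $r_j<1$
has a root in $[1,\infty)$. The hypothesis of Theorem~\ref{thm.max}
thus says that some target was above the mean and some target was below
it.

\begin{remark}
Let $M$ be the total multiplicity of the positive roots. By
\Eref{eq.ratio}, the leading coefficient $C$ of $f_t$ has sign
$(-1)^M$. The proof in~\cite{Medina2018} treats $C$ and the monic
polynomial $f_t/C$ separately, and an even $M$ makes both positive near
the origin. For odd $M$ both are negative there, and the two signs
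cancel.
\end{remark}

Neither Theorem~\ref{thm.max} nor its original version asserts that the
maximum is unique or that it lies in $(0,1)$. These are the questions
for which concavity is useful. The answer is classical for mixtures of
two known distributions (see~\cite{Titterington1985}); a proof is
included for completeness.

\begin{proposition}\label{prop.loc}
Suppose that $f_t$ has roots of both signs, and let
$a=\max\Omega^-(f_t)$ and $b=\min\Omega^+(f_t)$. Then $\alpha^*$ is the
only critical point of $f_t$ in $(a,b)$. With the convention
$1/0=\infty$, it lies in $(0,1)$ if and only if
\[
  \sum_{j=1}^{N}r_j>N\qquad\text{and}\qquad
  \sum_{j=1}^{N}\frac{1}{r_j}>N.
\]
\end{proposition}

\begin{proof}
The interval $(a,b)$ contains $[0,1)$, and no factor in \Eref{eq.ratio}
vanishes on it. On this interval, the function
\[
  s(x)=\frac{f_t'(x)}{f_t(x)}=\sum_{j=1}^{N}\frac{r_j-1}{1+(r_j-1)x}
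\]
is strictly decreasing, because the derivative of each term is minus
its square and some $r_j$ differs from $1$. So $\alpha^*$ is its only
zero. This zero lies in $(0,1)$ exactly when $s(0)=\sum_j r_j-N$ is
positive and $\lim_{x\uparrow 1}s(x)=N-\sum_j 1/r_j$ is negative. \qed
\end{proof}

\section{In-degree Distribution}
\label{sec.deg}

This section proves~\cite[Theorem~2]{Medina2018}, which states that the
expected proportion of nodes of in-degree $k$ converges for every
$k\geq\hat{m}$. As in the recurrence from which that proof starts, the
attachment step is taken to mean that, given $G_{t-1}$, each node of
in-degree $k$ is a target with probability
$q_t(k)=m\,\pi_t(k\mid\alpha)$. Another natural reading is covered at
the end of the section.

The original proof solves a difference equation with Gamma functions
and then proceeds by induction on $k$. Here the limit is written down
first, and the error is bounded in the maximum norm. This method is
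standard for preferential attachment; see~\cite{Deijfen2009}
and~\cite[Chapter~8]{Hofstad2017}. A limit law for a related directed
mixed model is given in~\cite[Theorem~3]{WangZhang2021}. We apply the
method to tail counts, for which one step of the model is a weighted
average.

\begin{definition}\label{def.deg}
Let $P_t(k)$ and $\bar{F}_t(k)$ be the expected proportions of nodes of
$G_t$ with in-degree exactly $k$ and at least $k$, respectively. For
$k\geq 0$, put
\[
  \gamma=\frac{m\alpha}{m+\hat{m}},\qquad
  c_k=\gamma k+m(1-\alpha),\qquad
  F(k)=\prod_{j=\hat{m}}^{k-1}\frac{c_j}{1+c_j},
\]
where the product equals $1$ if $k\leq\hat{m}$.
\end{definition}

Two facts follow directly from the definitions. For each fixed
$k\geq 0$,
\begin{align}
  n_{t-1}\,q_t(k)&=c_k+O(1/t), \label{eq.rate}\\
  F(k+1)&=c_k\bigl(F(k)-F(k+1)\bigr)+\ind_{\{k<\hat{m}\}}.
  \label{eq.stat}
\end{align}

\begin{theorem}\label{thm.deg}
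For each fixed $k\geq 0$, $\bar{F}_t(k)=F(k)+O(t^{-1}\log t)$. In
particular, $P_t(k)$ converges to $F(k)-F(k+1)$.
\end{theorem}

\begin{proof}
Let $M_t(k)=n_t\bar{F}_t(k)$. A node has in-degree at least $k+1$ in
$G_t$ in three disjoint cases: it already did in $G_{t-1}$; it had
in-degree $k$ and is a target; or it is the added node and $k<\hat{m}$.
Taking expectations,
\begin{equation}
  M_t(k+1)=\bigl(1-q_t(k)\bigr)M_{t-1}(k+1)+q_t(k)M_{t-1}(k)
  +\ind_{\{k<\hat{m}\}}. \label{eq.rec}
\end{equation}
Put $D_t(k)=M_t(k)-n_tF(k)$, so that $D_t(0)=0$. By
Equations~\ref{eq.stat} and~\ref{eq.rec},
\begin{align}
  D_t(k+1)={}&\bigl(1-q_t(k)\bigr)D_{t-1}(k+1)+q_t(k)D_{t-1}(k)
  \nonumber\\
  &+\bigl(n_{t-1}q_t(k)-c_k\bigr)\bigl(F(k)-F(k+1)\bigr).
  \label{eq.err}
\end{align}
Fix $L$ and let $d_t=\max_{0\leq k\leq L}|D_t(k)|$. For $k<L$ and large
$t$, \Eref{eq.rate} shows that $0\leq q_t(k)\leq 1$ and that the last
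term in \Eref{eq.err} is $O(1/t)$. Hence $d_t\leq d_{t-1}+O(1/t)$, and
so $d_t=O(\log t)$. Dividing by $n_t$ completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor.deg}
Let $k\geq\hat{m}$. If $\alpha=0$, then $\bar{F}_t(k)$ converges to
$(m/(m+1))^{k-\hat{m}}$. If $\alpha>0$ and $(\alpha,\hat{m})\neq(1,0)$,
then, with $\delta=(m+\hat{m})(1-\alpha)/\alpha$,
\[
  \lim_{t\to\infty}\bar{F}_t(k)=
  \frac{\Gamma(\hat{m}+\delta+1/\gamma)\,\Gamma(k+\delta)}
       {\Gamma(\hat{m}+\delta)\,\Gamma(k+\delta+1/\gamma)}.
\]
\end{corollary}

\begin{proof}
In the first case $c_j=m$. In the second, $\hat{m}+\delta>0$ and
$c_j/(1+c_j)=(j+\delta)/(j+\delta+1/\gamma)$, so the formula follows
from $\Gamma(z+1)=z\,\Gamma(z)$. \qed
\end{proof}

These are the limits found in~\cite{Medina2018}, except that for
$\alpha=1$ the factor $\Gamma(\hat{m}+m\hat{m}+m)$ printed there should
read $\Gamma((\hat{m}+m\hat{m}+m)/m)$.

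One may instead obtain distinct targets by drawing nodes one at a time
and rejecting repetitions. The limit is the same. The proof combines
one half of the argument above with conservation of mass, as in
Scheff\'e's lemma.

\begin{proposition}\label{prop.rej}
Suppose that nodes are drawn independently with the probabilities in
\Eref{eq.pi} until $m$ distinct targets have appeared. Then
$\bar{F}_t(k)$ converges to $F(k)$ for every $k\geq 0$.
\end{proposition}

\begin{proof}
A node of in-degree $k$ is a target whenever it appears in the first
$m$ draws. Redefine $q_t(k)=1-(1-\pi_t(k\mid\alpha))^m$. Then
\Eref{eq.rate} still holds, and Equations~\ref{eq.rec}
and~\ref{eq.err} hold with $\geq$ in place of $=$. Hence
$\min_{0\leq k\leq L}D_t(k)$ drops by at most $O(1/t)$ at step $t$,
which gives $\liminf_t\bar{F}_t(k)\geq F(k)$ for every $k$.

The in-degrees add up to $e_t$, so
$\sum_{k\geq 1}\bar{F}_t(k)=e_t/n_t\to m+\hat{m}$. By Fatou's lemma,
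$\mu=\sum_{k\geq 1}F(k)$ is finite. The numbers $F(k)-F(k+1)$,
$k\geq 0$, therefore form a probability distribution with mean $\mu$.
Summing \Eref{eq.stat} over $k\geq 0$ yields
\[
  \mu=\gamma\mu+m(1-\alpha)+\hat{m}=\gamma\mu+(1-\gamma)(m+\hat{m}).
\]
If $\gamma<1$, then $\mu=m+\hat{m}$, and Fatou's lemma gives, for
$k\geq 1$,
\[
  \limsup_{t\to\infty}\bar{F}_t(k)\leq
  m+\hat{m}-\sum_{j\geq 1,\;j\neq k}F(j)=F(k).
\]
If $\gamma=1$, then $\alpha=1$, $\hat{m}=0$, and $c_0=0$. Added nodes
keep in-degree $0$ forever, so $\bar{F}_t(k)\to 0=F(k)$ for $k\geq 1$.
In both cases $\bar{F}_t(0)=F(0)=1$. \qed
\end{proof}

\section{Results}
\label{sec.results}

This section applies Theorem~\ref{thm.max} to a history short enough to
follow by hand. Take the seed used as an illustration
in~\cite{Medina2018}, with nodes $1,2,3$ and edges $(1,2)$, $(2,1)$,
$(2,3)$, $(3,1)$. Let $m=\hat{m}=1$, and let the targets at times
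$1,2,3$ be the nodes $1,2,3$, in this order. Whichever nodes respond,
$r_1=3/2$, $r_2=2/3$, and $r_3=5/8$. Therefore
\[
  f_2(x)=\frac{(2+x)(3-x)}{72},\qquad
  f_3(x)=\frac{(2+x)(3-x)(8-3x)}{2880}.
\]

At time $2$ there is one simple positive root, so the theorem
of~\cite{Medina2018} does not apply. Theorem~\ref{thm.max} does, and
the maximum is at the admissible weight $\alpha^*=1/2$.

At time $3$ there are two simple positive roots, so both theorems
apply. However, $r_1+r_2+r_3=67/24<3$, and Proposition~\ref{prop.loc}
places the maximum outside $(0,1)$. Indeed,
$\alpha^*=(11-\sqrt{211})/9\approx-0.39$. Even parity is thus neither
necessary nor sufficient for the maximum to be an admissible weight.

\section{Conclusion and Future Work}
\label{sec.concl}

The likelihood of a mixed attachment network has a local maximum
between any negative root and any positive root because it is
continuous and positive at the origin. Nothing else about the model is
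used, so the theorem remains true when preferential attachment is
replaced by any other rule that is mixed with uniform attachment.

The existence of a maximum at each time does not by itself show that
the maximizer approaches the true weight as the network grows. That
question is not addressed here. The limit law in \Sref{sec.deg} is a
natural starting point for it, since the in-degree distribution governs
the ratios $r_j$ on which the likelihood depends.

\end{document}
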